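# A Short Proof of the Quasi-Equivariance of Laplacian Polynomial Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial filters of the grid Laplacian commute with the symmetries of the grid, but only approximately with other isometries. The main theorem of Khasanova and Frossard bounds the resulting error for bilinearly interpolated rotations. We give a direct proof of this bound for filters of every degree, with the original constant. It rests on one observation: the interpolation error of a quadratic image is built from a periodic, subadditive function. The proof uses no expansion of the rotated pixel pattern and no induction on the equivariance gap, and it applies at nodes other than the center of rotation. A few more lines give the companion bound for translations, whose printed statement needs a correction in degree zero.

## 1 Introduction

Image classifiers should respond in a predictable way when their input is rotated or translated. The TIGraNet architecture [1], [2] pursues this goal by treating an image as a signal on a grid graph and filtering it with polynomials of the graph Laplacian. Most isometries do not preserve the grid, so the transformed image has to be interpolated and exact equivariance is lost.

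Khasanova and Frossard quantify this loss. Their main result [1, Theorem 2] concerns a filter $\mathcal F=\sum_{k=0}^M\alpha_k\mathcal L^k$, an image $y$ sampled from a smooth function $f(a,b)$ with steps $\Delta a,\Delta b$, and the rotation $g_\gamma$ by $\gamma\in[-\pi/4,\pi/4)$ about a node $v$. It states that

$$
\big|\mathcal F(g_\gamma(y))(v)-\mathcal F(y)(v)\big|\le C\,|1-\sin\gamma-\cos\gamma|\,\big(\bar Z_2+o(\Delta a^2)+o(\Delta b^2)\big),\tag{1}
$$

where

$$
C=\sum_{k=1}^M|\alpha_k|\,2^{k-3},\qquad \bar Z_2=\max_{[0,1]^2}\big(|f_{aa}|\Delta a^2+|f_{bb}|\Delta b^2\big).
$$

We prove Eq. (1) by splitting the interpolated image into a quadratic, a periodic ripple and a remainder. The quadratic contributes nothing to the error, the ripple gives the main term, and the remainder gives the little-$o$ term. Each part takes a single estimate.

## 2 Related work

We first describe the original proof, and then the closest arguments for other discretized operators.

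### 2.1 Equivariance of graph filters

The filters were introduced in [2] and analyzed in [1]; see also [3, Section 3.4]. The proof of Eq. (1) in [1] expands the four neighbors of $v$ and their four rotated counterparts, compares the responses in degree one, and proceeds by induction. The inductive step moves $\mathcal L$ through $g_\gamma$, although these operators do not commute (Section 5). Higher degrees in fact require an estimate at the nodes surrounding $v$, which the base case does not supply.

We keep one idea of [1], namely that each further power of $\mathcal L$ costs a factor of two. The pixel computation is replaced by a scalar inequality that holds at all nodes at once. We know of no other route to Eq. (1) in the literature.

### 2.2 Consistency and interpolation

The usual short argument for approximate equivariance compares a discrete operator with an equivariant differential operator. It is used for PDO-eConvs [4, Theorem 2] and for DeepSphere [5], and our treatment of the quadratic part is an instance of it. Those results rotate the underlying continuous signal. They do not yield Eq. (1) for interpolated images, where the error has the same order as $\mathcal Ly$ itself.

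That interpolation destroys the consistency of a narrow rotated stencil is well known for semi-Lagrangian schemes [6], [7]. Its effect on steerable layers is bounded in [8]. The formula for the interpolation error of a parabola is classical, and we claim no novelty for its subadditivity. Our contribution is to use these two facts to obtain Eq. (1) in every degree.

## 3 Graph signal processing elements

As in the proofs of [1], we work on the 4-nearest-neighbor grid and ignore border effects. The nodes are the points of $\mathbb Z^2$, and the normalized Laplacian is

$$
\mathcal L\psi(x)=\frac14\sum_{e\in E}\big(\psi(x)-\psi(x+e)\big),\qquad E=\{\pm e_1,\pm e_2\}.
$$

The same formula defines $\mathcal L$, and hence $\mathcal F$, on functions of $x\in\mathbb R^2$. We take $M\ge1$, allowing zero coefficients.

The operator $\mathcal L$ reaches one hop, and the absolute values of its coefficients sum to 2. Thus $|\mathcal L^kw(v)|$ is at most $2^{k-1}$ times the largest value of $|\mathcal Lw|$ within $k-1$ hops of $v$. Summing over $k\ge1$ gives, for every signal $w$,

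$$
|\mathcal Fw(v)-\alpha_0w(v)|\le C\max_{n\in\mathbb Z^2,\ \|n-v\|_1<M}|4\mathcal Lw(n)|.\tag{2}
$$

Second differences are exact on quadratics. So a polynomial $q$ of degree at most two, with Hessian $H$, satisfies

$$
4\mathcal Lq=-\operatorname{tr}H.\tag{3}
$$

Finally, let $I\psi$ be the bilinear interpolant of the values of $\psi$ at the nodes. The operator $I$ is linear and commutes with integer shifts, so it commutes with $\mathcal L$ and $\mathcal F$. If $|\partial_i\psi|\le c_i$ for $i=1,2$ on a rectangle made of grid cells, then on that rectangle

$$
|I\psi(x)-I\psi(x')|\le(c_1+c_2)\,\|x-x'\|_\infty.\tag{4}
$$

Indeed, $I\psi$ is continuous, and inside each cell $\partial_iI\psi$ is a convex combination of two differences $\psi(m+e_i)-\psi(m)$.

## 4 Equivariance of graph filters

We begin with the transformations that preserve the grid, and then treat rotations and translations that do not.

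### 4.1 Graph isometric transformations

A graph isometric transformation is an automorphism of the grid. The following standard fact is Theorem 1 of [1].

**Theorem 1.** *For every automorphism $g$ and every signal $y$, we have $\mathcal F(y\circ g)=(\mathcal Fy)\circ g$.*

*Proof of Theorem 1.* The map $g$ carries the neighbors of $n$ bijectively onto those of $gn$. Composition with $g$ therefore commutes with $\mathcal L$, and so with every polynomial in $\mathcal L$. ∎

### 4.2 General isometric transformations

#### 4.2.1 Image model

Let $f$ be a real function on $[0,1]^2$. In pixel units it becomes $u(x)=f(x_1\Delta a,x_2\Delta b)$, and the image $y$ is the restriction of $u$ to the nodes. As in the computation of rotated pixel values in [1], an isometry $g$ acts in pixel units, through bilinear interpolation:

$$
g(y)(n)=Iy(gn).
$$

When filtering at $v$, we assume that $gv$ is at least $M+2$ pixels away from the border.

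Put $h^2=\Delta a^2+\Delta b^2$, so that the error term in Eq. (1) is $o(h^2)$. Our little-$o$ terms refer to $h\to0$ with $f$ and $M$ fixed. They are uniform in the node, the transformation and the coefficients $\alpha_k$.

Smoothness enters in only one way. A derivative of $u$ of order $j$ is the corresponding derivative of $f$ times a factor of at most $h^j$. If $f\in C^j$, uniform continuity shows that it varies by $o(h^j)$ over any window of $O(M)$ pixels in width.

#### 4.2.2 Rotation

For $|\gamma|\le\pi/4$, let $\kappa=\cos\gamma+|\sin\gamma|-1$. Then

$$
|\gamma|/2\ \le\ \kappa\ \le\ |1-\sin\gamma-\cos\gamma|.\tag{5}
$$

The left inequality holds at $|\gamma|=0$ and $|\gamma|=\pi/4$, and in between by concavity. The right one is the triangle inequality, since $\kappa=|\sin\gamma|-(1-\cos\gamma)$.

**Theorem 2.** *Let $f\in C^2$ and $gx=Rx+\xi$, where $R$ is the rotation by $\gamma$, $|\gamma|\le\pi/4$, and $\xi\in\mathbb R^2$. At every node $v$,*

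$$
\big|\mathcal F(g(y))(v)-g(\mathcal Fy)(v)\big|\le C\kappa\,\big(\bar Z_2+o(h^2)\big).\tag{6}
$$

If $g$ is a rotation about $v$, then $g(\mathcal Fy)(v)=\mathcal Fy(v)$, so Eqs. (5) and (6) give Eq. (1).

The proof uses the even, 1-periodic function $\phi$ that equals $t(1-t)$ on $[0,1]$. The function $t^2+\phi(t)$ is affine between consecutive integers and equals $t^2$ at the integers. It is therefore the linear interpolant of $t^2$.

**Lemma 1.** *For all real $s,t$, we have $|\phi(t+s)-\phi(t)|\le\phi(s)$.*

*Proof of Lemma 1.* As $\phi$ is even, it suffices to show $\phi(s+t)\le\phi(s)+\phi(t)$. By periodicity, take $s,t\in[0,1]$. Replacing $(s,t)$ by $(1-s,1-t)$ if necessary, assume $s+t\le1$. Then $\phi(s)+\phi(t)-\phi(s+t)=2st\ge0$. ∎

*Proof of Theorem 2.* Put $p=gv$, and for any function $\psi$ write

$$
w_\psi(n)=\psi(p+Rn)-\psi(p+n),\qquad n\in\mathbb Z^2.
$$

We have $g(y)(v+n)=Iu(p+Rn)$ and $g(\mathcal Fy)(v)=\mathcal F(Iu)(p)$. Hence the left side of Eq. (6) is $|\mathcal Fw_{Iu}(0)|$. Since $w_{Iu}(0)=0$, Eq. (2) reduces the theorem to

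$$
|4\mathcal Lw_{Iu}(n)|\le\kappa\big(\bar Z_2+o(h^2)\big)\qquad\text{for }\|n\|_1<M.\tag{7}
$$

Write $u=q+r$, where $q$ is the second-order Taylor polynomial of $u$ at $p$, with Hessian $H$. Interpolation reproduces $1,x_1,x_2,x_1x_2$ and adds $\phi(x_i)$ to $x_i^2$. Therefore

$$
Iu=q+\eta+Ir,\qquad \eta(x)=\tfrac12\big(H_{11}\phi(x_1)+H_{22}\phi(x_2)\big).
$$

**The quadratic.** By Eq. (3), $4\mathcal Lw_q=\operatorname{tr}H-\operatorname{tr}(R^{\mathsf T}HR)=0$.

**The ripple.** By periodicity, $\eta(p+n)$ does not depend on $n$. As $e$ runs over $E$, each coordinate of $Re$ runs over $\pm\cos\gamma,\pm\sin\gamma$. With $x=p+Rn$, Lemma 1 thus gives

$$
|4\mathcal Lw_\eta(n)|\le\sum_{e\in E}|\eta(x+Re)-\eta(x)|\le\big(|H_{11}|+|H_{22}|\big)\big(\phi(\cos\gamma)+\phi(\sin\gamma)\big).
$$

The first factor is at most $\bar Z_2$. The second is $\cos\gamma-\cos^2\gamma+|\sin\gamma|-\sin^2\gamma=\kappa$.

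**The remainder.** On the smallest rectangle of cells containing $p+[-M,M]^2$, the Hessian of $r$ is $o(h^2)$. So is $\nabla r$, because $\nabla r(p)=0$. For $\|n\|_1\le M$, Eq. (5) gives $\|Rn-n\|_\infty\le M|\gamma|\le2M\kappa$, and Eq. (4) then gives $|w_{Ir}(n)|\le\kappa\,o(h^2)$. Hence $|4\mathcal Lw_{Ir}(n)|\le\kappa\,o(h^2)$ for $\|n\|_1<M$.

Adding the three contributions proves Eq. (7). ∎

#### 4.2.3 Translation

The bound for translations involves the third derivatives of the image, through

$$
\bar Z_3=\max_{[0,1]^2}\big(|f_{aaa}|\Delta a^3+|f_{aab}|\Delta a^2\Delta b+|f_{abb}|\Delta a\Delta b^2+|f_{bbb}|\Delta b^3\big).
$$

**Theorem 3.** *Let $f\in C^3$, let $gx=x+\xi$ with $\|\xi\|_\infty\le1/2$, and put $w=g(y)-y$. At every node $v$,*

$$
\big|\mathcal F(g(y))(v)-\mathcal Fy(v)-\alpha_0w(v)\big|\le C\,\|\xi\|_\infty\big(\bar Z_3+o(h^3)\big).
$$

Theorem 3 of [1] has the weaker right side $C(\bar Z_3+o(h^2))$. It omits the term $\alpha_0w(v)$, which is necessary when $\alpha_0\ne0$ (Section 5).

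*Proof of Theorem 3.* Let $z=4\mathcal Lu$. On $v+[-M-1,M+1]^2$, the function $\partial_iu$ is within $o(h^3)$ of its second-order Taylor polynomial at $v$. By Eq. (3), on $v+[-M,M]^2$,

$$
\partial_iz=4\mathcal L\partial_iu=-(\partial_1^2+\partial_2^2)\partial_iu(v)+o(h^3).
$$

So Eq. (4) applies to $z$ with $c_1+c_2\le\bar Z_3+o(h^3)$. Since $4\mathcal Lw(n)=Iz(n+\xi)-Iz(n)$, the claim follows from Eq. (2). ∎

#### 4.2.4 Discussion

The three theorems combine to give quasi-equivariance under all isometries.

**Corollary 1.** *Let $f\in C^3$ and fix $\mathcal F$. For an isometry $g$ and a node $v$, let $m$ be a node nearest to $gv$. Then, uniformly in $g$ and $v$,*

$$
|\mathcal F(g(y))(v)-\mathcal Fy(m)|\le|\alpha_0|\,O(h)+O(h^2).
$$

*Proof of Corollary 1.* Write $g=g'\circ s$, where $s$ is a symmetry of the square and $g'$ is as in Theorem 2. Theorems 1 and 2 show that $\mathcal F(g(y))(v)$ is within $O(h^2)$ of $I\mathcal Fy(gv)$. The latter is the response at $m$ to the image translated by $gv-m$. Apply Theorem 3 at $m$, and note that $w(m)=O(h)$ by Eq. (4). ∎

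In particular, the gap falls below any prescribed tolerance at sufficiently high resolution.

The proofs also cover the model in which the transformed image is sampled exactly from $f$. One replaces $I$ by the identity and Eq. (4) by the mean value inequality. The ripple is then absent, and the right side of Eq. (6) improves to $C\kappa\,o(h^2)$.

## 5 Examples

We finally test the statements on images for which the gap can be computed exactly. All rotations are about $v$.

**Sharpness.** Take $f=a^2$ and $\mathcal F=\mathcal L$. Then $r=0$ and $\eta=\Delta a^2\phi(x_1)$, so the gap is exactly $\kappa\Delta a^2/2=C\kappa\bar Z_2$. The main term of Eq. (6) is thus attained, and $\mathcal L$ does not commute with interpolated rotation.

**The degree-zero term.** Take square pixels, $f=a$, $\mathcal F=\mathrm{Id}+\mathcal L$ and $\xi=(1/4,0)$. Then $\mathcal F(g(y))-\mathcal Fy=\Delta a/4$, while $\bar Z_3=0$. So the term $\alpha_0w(v)$ cannot be removed from Theorem 3.

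**Pixel units.** For square pixels, rotations in $x$ and in $(a,b)$ coincide. Otherwise the convention of Section 4.2.1 is needed. With $f=ab$, $\Delta a=2\Delta b$ and $\mathcal F=\mathcal L$, a rotation in $(a,b)$ produces the gap $\frac34|\sin2\gamma|\Delta b^2$, while $\bar Z_2=0$.

**Eight neighbors.** The experiments of [1] use the 8-nearest-neighbor grid. There Eq. (2) is unchanged, and the right side of Eq. (3) is multiplied by $3/2$. In the ripple estimate, $4\mathcal L$ is half of a sum over eight neighbors. By subadditivity, the bound for the four diagonal terms is at most twice the bound for the four axial ones. Theorems 2 and 3 therefore hold with $3C/2$ in place of $C$.

For translations this is still within the bound of [1], since $\|\xi\|_\infty\le1/2$. For rotations some increase is unavoidable. With $f=a^2$, $\mathcal F=\mathcal L$ and $(c,s)=(\cos\gamma,\sin\gamma)=(12/13,5/13)$, the gap is

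$$
\tfrac14\big(\phi(c)+\phi(s)+\phi(c+s)+\phi(c-s)\big)\Delta a^2=\tfrac5{26}\Delta a^2,
$$

whereas the main term of Eq. (1) is $\frac4{26}\Delta a^2$.

## 6 Conclusion

The rotation bound of Khasanova and Frossard follows from one Taylor expansion, the invariance of the trace, and the subadditivity of $\phi$. The proof keeps their constant in every degree and allows any center of rotation. It also explains the angular factor: the leading error comes entirely from interpolation, and its size is governed by $\phi(\cos\gamma)+\phi(\sin\gamma)$.
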